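# A Short Proof of the Performance Guarantee for Differentially Private Data Acquisition for Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a data market in which a buyer pays privacy-sensitive sellers for the data needed to train a logistic regression model. Anjarlekar, Etesami and Srikant designed a mechanism for this market, and their main theorem bounds its test error plus payments with high probability. We give an elementary proof that never solves the mechanism's optimization problem. It consists of three comparisons: with a rescaled separator, with the allocation that drops one seller, and with equal weights on the cheapest sellers. The argument also sharpens the bound and extends to sellers who arrive online.

## I. Introduction

Training a model on personal data imposes a privacy cost on the people who supply it. A buyer can reduce this cost by adding noise, or compensate for it with payments. Since noise harms accuracy, it is natural to ask whether a large market can keep both the error and the payments small.

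Anjarlekar, Etesami and Srikant [1, Theorem IV.5] answer this question for logistic regression. Their proof describes the optimal privacy levels through a Lagrange multiplier. It replaces the multiplier's equation by a surrogate, analyzes the surrogate with Taylor expansions and the intermediate value theorem, and controls fluctuations with Bernstein's inequality. It also needs a weighted generalization theorem, proved by McDiarmid's inequality, symmetrization and contraction. We know of no other proof.

None of these steps is needed. An upper bound on the optimal *value* of the buyer's problem already controls the weights, the noise and the payments, and one feasible point supplies such a bound.

### A. Contributions and Organization

- We prove the theorem of [1] from three short lemmas, using only the inequalities of Markov, Chernoff and Hoeffding as probabilistic tools.
- We bound the payments actually made. The proof in [1] bounds virtual payments, which agree with actual payments only in expectation.
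- For the tuning used in [1], we improve the failure probability from $e^{-\Omega(m^{1/4})}$ to $e^{-\Omega(\sqrt m)}$, where $m$ is the number of sellers.

Section II treats the learning step, Section III describes the market, and Section IV states the main theorem. Section V gives the online extension, and Section VI concludes. Proofs are collected in Section VII. The examples in Section VIII explain the conventions in the statement and are not used in the proofs.

### B. Related Work

**Differentially Private ML Algorithms:** The learning rule is the weighted version, from [1], of objective perturbation [3]. Comparing the output with a rescaled separator is also a step in [1], but we apply it to the gradient rather than the loss. Pairing the gradient with a separator, and using the logistic derivative as a surrogate for the error, are familiar from work on gradient descent [4], [5]. The finite-net argument is standard.

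**Mechanism Design and Online Algorithms:** The market of [1] builds on Fallah et al. [6] and uses Myerson's payments [7]. Its online version appeared in [2]. Buying equal privacy from the cheapest sellers goes back to Ghosh and Roth [8], and Cyffers and Ziani [9] compare such threshold rules with personalized weights. Our payment bound uses the classical envelope argument [10] linking Myerson payments to Vickrey–Clarke–Groves payments. See [11] for this link in data markets.

## II. Logistic Regression with Heterogeneous Weights

The data $(x^i,y^i)\in\mathbb R^n\times\{\pm1\}$, $1\le i\le m$, are iid with $\|x^i\|\le1$. All norms are Euclidean. Write $z^i=y^ix^i$, and let $\mathrm{err}(w)=\mathbb P(\mathrm{sign}(w^Tx)\ne y)$ be the error on a fresh sample.

**Assumption II.1.** For a fixed $\rho\in(0,1]$, there is a unit vector $w^*$ with $w^{*T}z^i\ge\rho$ for all $i$.

Given a probability vector $a$ and parameters $\eta,\Lambda>0$, the learner outputs

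$$\hat w=\arg\min_w\ \sum_i a_i\ln(1+e^{-w^Tz^i})+\frac{2b^Tw}{\eta}+\frac\Lambda2\|w\|^2.\tag{1}$$

The noise $b$ is independent of the data, has uniform direction, and satisfies $\|b\|\sim\Gamma(n,1)$.

We express the error through $\Phi(T)=1/(1+Te^T)$. Since $T+e^{-T}\ge1$ and $\ln(1+s)\ge s/(1+s)$,

$$\begin{aligned}\Phi(T)&\le e^{-T}\le\log_2(1+e^{-T})&&(T\ge0),\\ \Phi(T)&\le (1+e^T)^{-1}\le\ln(1+e^{-T})&&(T\ge1).\end{aligned}\tag{2}$$

**Lemma II.2.** *For all $\alpha,\beta>0$ there is a constant $N=N(n,\rho,\alpha,\beta)$ with the following property. For fixed $(a,\eta)$, outside an event of probability at most*

$$N\exp\Big(-\frac{\alpha^2}{288\beta^2\|a\|^2}\Big)+2^n\exp\Big(-\frac{\alpha\eta}{16\beta}\Big),\tag{3}$$

*we have $\mathrm{err}(\hat w)<\Phi(\rho\|\hat w\|)+2\alpha$ for every $\Lambda$ such that $\|\hat w\|\le\beta$.*

## III. Mechanism Design Problem

Seller $i$ incurs cost $c_i\epsilon_i$ at privacy level $\epsilon_i$. The sensitivities $c_i\ge0$ are iid and independent of the data and noise. They have distribution function $F_C$ and density $f_C=F_C'$, where the derivative at $0$ is one-sided.

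**Assumption III.1.** The virtual cost $\psi(c)=c+F_C(c)/f_C(c)$ is strictly increasing.

Write $\psi_i=\psi(c_i)$, which is almost surely positive and finite. A report above the support has infinite virtual cost and receives $\epsilon_i=0$. For an allocation that decreases to zero in the seller's own report, the payment rule of [1] is

$$t_i=-\int_{c_i}^\infty s\,d\epsilon_i(c_{-i},s)=c_i\epsilon_i(c)+\int_{c_i}^\infty\epsilon_i(c_{-i},s)\,ds.\tag{4}$$

For a fixed $\gamma>0$, the buyer's objective is

$$\mathcal J_m=\mathrm{err}(\hat w)+\gamma\sum_i t_i.$$

## IV. Solving the Mechanism Design Problem

For nonzero $\epsilon\in\mathbb R_+^m$, put $\eta=\sum_i\epsilon_i$ and $a=\epsilon/\eta$. Given hyperparameters $\mu,\sigma>0$, define the proxy loss

$$\mathbb L(\epsilon)=R(\epsilon)+\gamma\sum_i\psi_i\epsilon_i,\qquad R(\epsilon)=\mu\|a\|+\frac\sigma\eta.$$

> **Algorithm 1** ([1, Algorithm 2]).
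>
> 1. Choose $\hat\epsilon=\hat\eta\hat a$ minimizing $\mathbb L$, breaking ties by a fixed rule that depends only on the virtual costs.
> 2. Pay the sellers according to (4).
> 3. Compute $\hat w$ from (1) with $(\hat a,\hat\eta)$.

For fixed $a$, the best $\eta$ equates $\sigma/\eta$ with $\gamma\eta\sum_i a_i\psi_i$. Hence the minimum is attained, and its value is

$$V=\min_a\Big\{\mu\|a\|+2\sqrt{\sigma\gamma\textstyle\sum_i a_i\psi_i}\Big\}=\mu\|\hat a\|+\frac{2\sigma}{\hat\eta}.\tag{5}$$

### A. Performance Analysis

By (5), $V$ controls both terms of (3). It also controls the payments.

**Lemma IV.1.** *Whenever $\|\hat a\|<1$,*

$$\gamma\sum_i t_i\le\frac{V}{2(1-\|\hat a\|)}.$$

To bound $V$, we need a supply of cheap sellers.

**Assumption IV.2.** For some $c_1>0$, we have $0<f_C<\infty$ on $[0,c_1]$.

Define

$$\kappa=\liminf_{\tau\downarrow0}\frac{\mathbb P(\psi(c)\le\tau)}{\tau},\qquad r=\Big(\frac{\sigma\gamma}{\mu^2\kappa m}\Big)^{1/4}.$$

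If $\psi(c)$ has a density $f_\Psi$ that is continuous at $0$, then $\kappa=f_\Psi(0)$. We let $m\to\infty$. The hyperparameters $\mu,\sigma$ may depend on $m$, with $\sigma/\mu^2$ held fixed. Implied constants may depend on all fixed parameters, including $n$, as in [1].

**Lemma IV.3.** *We have $0<\kappa<\infty$, so $r=\Theta(m^{-1/4})$. With probability $1-e^{-\Omega(\sqrt m)}$, we have $V\le4\mu r$.*

**Theorem IV.4.** *Under Assumptions II.1, III.1 and IV.2, for all $\alpha,\beta>0$ and all large $m$, Algorithm 1 satisfies*

$$\mathbb P\Big(\|\hat w\|\le\beta,\ \ \mathcal J_m\ge\Phi(\rho\|\hat w\|)+\frac{2\mu r}{1-4r}+2\alpha\Big)\le e^{-\Omega(\sqrt m)}+2^n\exp\Big(-\frac{\alpha\sigma}{32\beta\mu r}\Big).\tag{6}$$

*In particular, let $\nu>0$, and suppose that either*

- *(a) $\mu\to\infty$ and $\limsup\mu r<\nu/2$, or*
- *(b) $\mu,\sigma$ are constants with $\kappa\sigma^3\ge2^{20}\gamma\mu^2$.*

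*If the output has $\|\hat w\|=\beta$, then*

$$\mathbb P\Big(\mathcal J_m\ge\log(1+e^{-\rho\beta})+\nu+o(1)\Big)\le\mathcal O\big(e^{-\nu m^{1/4}/(2\beta)}\big).\tag{7}$$

*Here $\log$ has base $2$. If $\rho\beta\ge1$, then (7) also holds with the natural logarithm.*

### B. Discussion

Inequality (7) is [1, Theorem IV.5]. The statement there leaves several conventions to its proof, and we make them explicit.

- **Tuning.** The proof in [1] sets $\sigma=\mu^2$. Its choice of the confidence parameter $\delta$ gives
$$\mu=\frac{\sqrt3\,(m/\gamma)^{1/4}}{E_2}\,\nu+\frac{\beta}{\ln2},$$
although the printed formula omits the coefficient of $\nu$. The constant $E_2$ bounds a quantity tending to $4f_\Psi(0)^{-1/4}$. Thus $\limsup\mu r\le\sqrt3\nu/4$, and case (a) applies. Inequality (6) also covers all constant $\mu,\sigma$, but the exponent in (7) can fail without some tuning (Example 2).

- **Constraints.** The text of [1] mentions a cap $a_i\le k/m$ and a bounded search range for $\eta$. Its displayed algorithm and its analysis omit both, and so do we. With either bound held fixed, (7) is false (Example 1).

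- **Logarithm.** The proof in [1] bounds the zero-one loss by the logistic loss, which requires base $2$. With the natural logarithm, (7) can fail for small $\rho\beta$ (Example 3). Our proof allows either base in the training objective (1).

- **Norm of the output.** As in [1], probabilities are not conditioned on $\|\hat w\|=\beta$. Our exceptional event does not depend on $\Lambda$, so $\Lambda$ may be chosen to achieve this norm. For $\Lambda$ fixed in advance, (6) applies to the realized norm.

The privacy guarantee of [1] is a separate result, which we do not revisit.

## V. Extension to Online Setting

Suppose the limit defining $\kappa$ exists, and put $\tau=1/(\kappa mr^2)$. In our notation, the online rule [1, Algorithm 3] assigns

$$\epsilon_i=\bar\epsilon\,(1-\psi_i/\tau)^+,\qquad \bar\epsilon=2\sqrt3\,\sigma r/\mu.$$

It pays by (4) and trains by (1). The following recovers [1, Theorem V.1].

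**Theorem V.1.** *Under the same three assumptions, suppose $\xi m$ sellers arrive, for a fixed $\xi\in(0,1]$. If $\mu\to\infty$ and $\limsup\xi\mu r<\nu/2$, then (7) holds for an output of norm $\beta$.*

## VI. Conclusion

The performance guarantee of [1] follows from a bound on the optimal proxy loss, with no description of the optimizer. Lemmas IV.1 and IV.3 do not involve the learning problem. They can therefore be paired with other learners whose error is controlled by $\|a\|$ and $1/\eta$.

## VII. Omitted Proofs

We use two textbook inequalities [12].

- *Hoeffding:* if $X$ is a sum of independent variables lying in intervals of lengths $l_i$, then $\mathbb P(\mathbb EX-X\ge s)\le\exp(-2s^2/\sum_i l_i^2)$ for $s>0$.
- *Chernoff:* if $S$ is binomial and $0<\delta<1$, then $\mathbb P(|S-\mathbb ES|\ge\delta\,\mathbb ES)\le2e^{-\delta^2\mathbb ES/3}$.

### A. Proof of Lemma II.2

For $\|w\|\le\beta$ and $\|z\|\le1$, define

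$$g(w,z)=\frac{2(\rho\|w\|-w^Tz)}{1+e^{w^Tz}}\in[-4\beta,4\beta].$$

*The empirical mean of $g$ is small.* The gradient of (1) vanishes at $\hat w$, so

$$\sum_i\frac{a_iz^i}{1+e^{\hat w^Tz^i}}=\Lambda\hat w+\frac{2b}{\eta}.\tag{8}$$

(A base-2 training loss multiplies the right side by $\ln2<1$, which only helps below.) The vector $v=\|\hat w\|w^*-\hat w$ satisfies $v^Tz^i\ge\rho\|\hat w\|-\hat w^Tz^i$, $v^T\hat w\le0$ and $\|v\|\le2\beta$. Taking the inner product of (8) with $2v$ gives

$$\sum_i a_ig(\hat w,z^i)\le 8\beta\|b\|/\eta.$$

Since $\mathbb Ee^{\|b\|/2}=2^n$, Markov's inequality shows that the right side is less than $\alpha$, except with probability at most the second term of (3).

*The population mean is small.* By compactness and uniform continuity, there are $N$ points in the ball such that each $g(w,\cdot)$ is uniformly within $\alpha/3$ of $g(w',\cdot)$ for one of these points $w'$. Apply Hoeffding's inequality at each point, with $s=\alpha/3$ and $l_i=8\beta a_i$. Except with probability at most the first term of (3),

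$$\mathbb E_zg(w,z)\le\sum_i a_ig(w,z^i)+\alpha\qquad\text{for all }\|w\|\le\beta.$$

Hence $\mathbb E_zg(\hat w,z)<2\alpha$.

*The population mean controls the error.* Put $T=\rho\|\hat w\|$ and $u=\hat w^Tz$. A misclassified point has $u\le0$, so $g(\hat w,z)\ge T$. Every point has $g(\hat w,z)\ge-e^{-T}$. This is clear for $u\le T$, and otherwise $-g\le2(u-T)e^{-u}\le e^{-T}$, because $2se^{-s}\le1$. Markov's inequality for $g+e^{-T}$, together with $T+e^{-T}\ge1$, gives

$$\mathrm{err}(\hat w)\le\frac{\mathbb E_zg(\hat w,z)+e^{-T}}{T+e^{-T}}<\Phi(T)+2\alpha.\qquad\blacksquare$$

### B. Proof of Lemma IV.1

We drop the hats. Fix $i$, and let $\epsilon'$ be $\epsilon$ with its $i$th entry set to zero. It is nonzero because $a_i\le\|a\|<1$.

Replace $\psi_i$ by a variable $p\ge\psi_i$. Let $W(p)$ be the resulting optimal value and $q(p)$ the allocation to seller $i$, with $q(\infty)=0$. As a minimum of affine functions, $W$ is concave, with supergradient $\gamma q(p)$ at $p$. Thus $q$ is nonincreasing and $W(p)-W(\psi_i)=\gamma\int_{\psi_i}^pq$. The proxy loss of $\epsilon'$ does not depend on $p$, so $W(p)\le\mathbb L(\epsilon')$ for all $p$.

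For $s\ge c_i$ we have $\psi(s)\ge\max\{\psi_i,s\}$. Splitting the integral in (4) at $\psi_i$ therefore gives

$$\gamma t_i\le\gamma\psi_i\epsilon_i+\gamma\int_{\psi_i}^\infty q(s)\,ds\le\gamma\psi_i\epsilon_i+\mathbb L(\epsilon')-\mathbb L(\epsilon)=R(\epsilon')-R(\epsilon).$$

By the definition of $R$,

$$(1-a_i)R(\epsilon')=\mu\sqrt{\|a\|^2-a_i^2}+\frac\sigma\eta\le R(\epsilon)-\frac{\mu a_i^2}{2\|a\|}.$$

Hence $(1-a_i)\gamma t_i\le a_iR(\epsilon)-\mu a_i^2/(2\|a\|)$. Summing over $i$ and using (5),

$$(1-\|a\|)\,\gamma\sum_i t_i\le R(\epsilon)-\frac{\mu\|a\|}{2}=\frac V2.\qquad\blacksquare$$

### C. Proof of Lemma IV.3

Since $\psi(s)f_C(s)=(sF_C(s))'$, we have $\mathbb E[\psi(c)\mid c\le s]=s$ for $0<s\le c_1$. Markov's inequality and $\psi(c)\ge c$ give

$$F_C(s)/2\le\mathbb P(\psi(c)\le2s)\le F_C(2s).$$

Therefore $f_C(0)/4\le\kappa\le f_C(0)$.

Put $\tau=1/(\kappa mr^2)$, so that $\tau\to0$ and $\sigma\gamma\tau=\mu^2r^2$. The number $S$ of sellers with $\psi_i\le\tau$ is binomial, with mean at least $\kappa m\tau/2=1/(2r^2)$ for large $m$. By Chernoff's inequality, $S\ge1/(4r^2)$ with probability $1-e^{-\Omega(\sqrt m)}$. Giving these sellers equal weights in (5) yields

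$$V\le\frac{\mu}{\sqrt S}+2\sqrt{\sigma\gamma\tau}\le4\mu r.\qquad\blacksquare$$

### D. Proof of Theorem IV.4

On the event of Lemma IV.3, equation (5) and Lemma IV.1 give, for large $m$,

$$\|\hat a\|\le4r,\qquad\hat\eta\ge\frac{\sigma}{2\mu r},\qquad\gamma\sum_i t_i\le\frac{2\mu r}{1-4r}.\tag{9}$$

This event and $(\hat a,\hat\eta)$ depend only on the sensitivities. Conditioning on the sensitivities and applying Lemma II.2 proves (6).

In case (a), choose $\alpha>0$ with $2\limsup\mu r+2\alpha<\nu$. When $\|\hat w\|=\beta$, the threshold in (6) is eventually below $\Phi(\rho\beta)+\nu$. Since $\sigma/(\mu r)=\Theta(\mu m^{1/4})$ and $\mu\to\infty$, both exponents in (6) grow faster than $m^{1/4}$. For the tuning of [1], both are $\Omega(\sqrt m)$.

In case (b), choose $\alpha=\nu/2$. Then $\mu r=o(1)$ and

$$\frac{\sigma}{\mu r}=\Big(\frac{\kappa\sigma^3m}{\gamma\mu^2}\Big)^{1/4}\ge32m^{1/4},$$

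so the last term of (6) is at most $2^ne^{-\nu m^{1/4}/(2\beta)}$.

In both cases, (2) gives (7). $\blacksquare$

### E. Proof of Theorem V.1

Only sellers with $\psi_i<\tau$ are paid. The allocation is nonincreasing and $\psi(s)\ge s$, so (4) gives

$$\gamma t_i\le\gamma\bar\epsilon\int_0^\tau(1-s/\tau)\,ds=\sqrt3\,\mu r^3.$$

The numbers of sellers with $\psi_i\le\tau$ and with $\psi_i\le\tau/2$ have means asymptotic to $\xi/r^2$ and $\xi/(2r^2)$. With probability $1-e^{-\Omega(\sqrt m)}$, the first is at most $2\xi/(\sqrt3r^2)$ and the second is at least $\xi/(4r^2)$. Then

$$\gamma\sum_i t_i\le2\xi\mu r,\qquad\eta\ge\frac{\xi\bar\epsilon}{8r^2}=\Omega(\mu m^{1/4}),\qquad\|a\|^2\le\max_i a_i\le\frac{8r^2}{\xi}.$$

Use these bounds in place of (9), and conclude as in case (a). $\blacksquare$

## VIII. Additional Examples

Let $c$ be uniform on $[0,1]$, so that $\psi(c)=2c$ and $\kappa=1/2$.

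In Examples 1 and 2, take $n=1$, $z\equiv1$ and $\rho=1$, with $\log_2(1+e^{-\beta})+\nu<1$. Given $\eta$, the event $2b/\eta>1$ has probability $\frac12e^{-\eta/2}$. On this event, (8) shows that a suitable $\Lambda>0$ gives $\hat w=-\beta$, whose error is $1$.

**Example 1 (constraints).** If $\eta$ is bounded, the probability above does not tend to zero, so (7) fails. Suppose instead that $a_i\le k/m$ for a fixed $k\ge1$. With probability tending to one, at most $m/(2k)$ sellers have $c_i\le1/(4k)$. Then $\sum_i t_i\ge\sum_i c_i\epsilon_i\ge\eta/(8k)$. So either $\mathcal J_m\ge1$ or $\eta\le8k/\gamma$, and (7) fails for every tuning.

**Example 2 (tuning).** Let $\mu=\sigma=1$. By Markov's inequality, with probability at least $1/2$, at most $1/(64r^2)$ sellers have $\psi_i\le1/(64mr^2)$. When (9) also holds, Cauchy–Schwarz shows that their total weight is at most $1/2$. Hence

$$\hat\eta=\Big(\gamma\sum_i\hat a_i\psi_i\Big)^{-1/2}\le\sqrt{128mr^2/\gamma}\le14(m/\gamma)^{1/4}.$$

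The failure probability is therefore at least $(\frac14-o(1))e^{-7(m/\gamma)^{1/4}}$. This contradicts (7) when $\gamma>(14\beta/\nu)^4$.

**Example 3 (logarithm).** Let $z=(0.05,0.9)$ with probability $0.2$, and $z=z_-:=(0.05,-0.1)$ otherwise. Take $\rho=0.05$, $\beta=\nu=0.1$, and tuning (a) or (b). By (9), $\sum_i\hat a_iz^i\to\mathbb Ez=(0.05,0.1)$ and $b/\hat\eta\to0$ in probability.

With probability tending to one, some $\Lambda$ gives $\|\hat w\|=\beta$. Indeed, the norm is continuous in $\Lambda$ and tends to zero as $\Lambda\to\infty$, while the first coordinate of (8) forces it above $\beta$ for small $\Lambda$. For such a $\Lambda$, equation (8) and $|(1+e^u)^{-1}-\frac12|\le|u|/4$ give

$$\Lambda\hat w^Tz_-\le\tfrac12z_-^T\mathbb Ez+\tfrac\beta4\|z_-\|+o_{\mathbb P}(1)\le-0.00375+0.003+o_{\mathbb P}(1).$$

Thus $\mathrm{err}(\hat w)\ge0.8>\ln2+\nu$ with probability tending to one, and (7) fails for the natural logarithm.

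## References

[1] A. Anjarlekar, R. Etesami, and R. Srikant, "Mechanism design for heterogenous differentially private data acquisition for logistic regression," arXiv:2309.10340.

[2] A. Anjarlekar, R. Etesami, and R. Srikant, "Online mechanism design for differentially private data acquisition," *IEEE Conference on Decision and Control*, 2024.

[3] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *Journal of Machine Learning Research*, vol. 12, 2011.

[4] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, "The implicit bias of gradient descent on separable data," *Journal of Machine Learning Research*, vol. 19, 2018.

[5] Z. Ji and M. Telgarsky, "Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks," *ICLR*, 2020.

[6] A. Fallah, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Optimal and differentially private data acquisition: Central and local mechanisms," *Operations Research*, vol. 72, 2024.

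[7] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, 1981.

[8] A. Ghosh and A. Roth, "Selling privacy at auction," *ACM Conference on Electronic Commerce*, 2011.

[9] E. Cyffers and J. Ziani, "Limits of personalizing differential privacy budgets," arXiv:2605.13503, 2026.

[10] P. Milgrom and I. Segal, "Envelope theorems for arbitrary choice sets," *Econometrica*, vol. 70, 2002.

[11] D. Fan, T. J. Rotello, and S. P. Karimireddy, "Do data valuations make good data prices?" arXiv:2504.05563, 2025.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
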